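# Beyond the Pivot Swap: One Permuted Hadamard Transform Can Simulate Any Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

TAH-Quant moves the largest entry of an activation tile to the front, applies a Hadamard transform, and quantizes the result with a zero point. We ask what else a rearrangement can make this transform do, once arbitrary permutations and signs are allowed. We prove three results.

First, one Walsh–Hadamard transform between two signed permutations reproduces *any* fixed orthogonal matrix on vectors with repeated coordinates, with arbitrarily small error in every entry. Second, the uncertainty principle has a converse: any two magnitude profiles that satisfy it with a wide margin are, approximately, those of a tile and its transform. Third, the smallest achievable range of a tile of length $n$ is always of order $\sigma/\sqrt n$, where $\sigma$ is its norm without the largest entry. It equals $(2+o(1))\sigma/\sqrt n$ when the second largest entry is $o(\sigma)$.

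The $1\times1$ case of the first result already contains Schmidt's solution of the Patterson–Wiedemann conjecture.

## 1 Introduction

The error of a uniform quantizer is governed by the range of its input, so low-bit methods usually rotate activations first [2, 3]. TAH-Quant [1], designed for pipeline-parallel training, adds a step that depends on the individual tile. Before a Hadamard transform, it swaps the entry of largest magnitude, called the pivot, into the first position. The first Hadamard column is constant, so the pivot becomes an offset that the quantizer's zero point absorbs. One transposition thus removes an arbitrarily large outlier from the range. This suggests a question: *which maps, and which outputs, can a fixed Hadamard transform be made to produce by rearranging its coordinates?*

The available freedom looks small. Permutations and signs cannot change any magnitude, and they form a finite set while rotations form a continuum. Even for the all-ones tile, the existence of signs with an asymptotically flat transform at every power-of-two length was open from 1983 until the work of Schmidt [8].

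We answer the question in the following three forms.

**Contribution 1.** A permuted Hadamard transform simulates every orthogonal matrix of fixed size (Theorem 4.1). One pair of signed permutations works for all inputs simultaneously.

**Contribution 2.** We bound, from above and below, the distance from any target to the outputs reachable from a given tile (Theorem 4.2). Both bounds use only the quantity that appears in the uncertainty principle.

**Contribution 3.** We determine the optimal range of every tile up to an absolute constant, and asymptotically exactly when the tile has no second outlier (Theorem 4.4). In the latter case, keeping the pivot in front is asymptotically optimal.

## 2 Preliminary and Related Work

**Notation.** Throughout, $n$, $N$ and $k$ are powers of two, and $[n]=\{0,\dots,n-1\}$. The Walsh–Hadamard matrix is $(H_n)_{ab}=n^{-1/2}(-1)^{a\cdot b}$, with indices read as binary vectors. The letters $P,Q$ denote signed permutation matrices. A *sign matrix* is diagonal with entries $\pm1$. We write $x_S$ for the restriction of $x$ to $S$, $|x|$ for its vector of magnitudes, and $C$ for absolute constants.

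**Rearrangement in quantization.** QuaRot [2] uses randomized Hadamard transforms, and SpinQuant [3] learns rotations. Sanjeet et al. [4] analyze permutations in front of block transforms. SignRot [5] adjusts signs to stop a massive outlier from inflating the range. Closest to our setting, Ye et al. [6] pose the problem $\min_P\|H_nPx\|_\infty$ and give a greedy heuristic without an optimality guarantee. Theorem 4.4 gives the order of this minimum for every $x$, and its asymptotic value when $\|x\|_\infty=o(\|x\|_2)$.

**Flat transforms.** Sign vectors with exactly flat transforms exist when $n$ is a power of four [7]. Schmidt [8] proved that
$$\min_{x\in\{\pm1\}^n}\|H_nx\|_\infty\to1$$
through all powers of two. A recent preprint [9] obtains the analogue for polynomials on the circle. These results have equal input magnitudes and a flat target. The theorem of de Leeuw, Kahane and Katznelson [10] treats arbitrary magnitudes, but allows them to increase and loses a constant. For targets that are flat on a proper sub-band, Du [11] shows that signs do not suffice on the circle. Lemma A.5 shows that they do for the Walsh transform. We know of no earlier form of Theorem 4.1 for general matrices, or of our converse to the Donoho–Stark principle [12].

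**Borrowed tools.** We use two published results as stated here.

- *Spencer's theorem* [13]. Any $t\le M$ vectors in $[-1,1]^M$ have a signed sum of sup norm at most $C\sqrt{t\log(3M/t)}$. For $t>M$, padding with zero coordinates gives $C\sqrt t$.
- *Gauss sums* [15, Theorems 5.11 and 5.14]. For a nontrivial multiplicative character $\chi$ of $\mathbb F_{2^r}$, the sum $g(\chi)=\sum_{z\ne0}\chi(z)(-1)^{\operatorname{Tr}z}$ has modulus $2^{r/2}$. Over an extension of degree $d$, the Davenport–Hasse relation gives $g(\chi\circ\mathrm{Norm})=(-1)^{d-1}g(\chi)^d$.

Combining these two results is Schmidt's idea [8]. Lemma A.1 is a many-option version of the rounding lemma of [9], which uses the dyadic method of [14]. We also borrow commuting bit-flip rotations [16], angle doubling by reflections [17], the Maiorana–McFarland use of Walsh rows [18], and Schroeder's rule of allotting output length in proportion to energy [19].

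## 3 Steering the Hadamard Transform

The construction has three parts: (i) simulation of small matrices by repetition (Section 3.1); (ii) packets that send an input interval to an output interval (Section 3.2); and (iii) allocation of intervals by energy (Section 3.3).

### 3.1 Simulation by Repetition

A *repetition map* is an $N\times k$ matrix with two properties. Each row has exactly one nonzero entry, taken from $\{\pm1,\pm\mathrm i\}$. Each column has $N/k$ nonzero entries. Products and tensor products of repetition maps are again repetition maps.

For a complex number or row $z$, put $|z|_1=\sum_c(|\operatorname{Re}z_c|+|\operatorname{Im}z_c|)$. For a matrix with rows $A_j$, put $\|A\|=\max_j|A_j|_1$. This norm is submultiplicative under products and tensor products, and repetition maps have norm one.

Let $\mathcal S$ be the class of unitary matrices $U$ such that, for every $\varepsilon>0$, some $N$ and some repetition maps $J,J'$ satisfy
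$$\|H_NJ-J'U\|\le\varepsilon. \tag{1}$$
Directly from the definition, $\mathcal S$ is closed under tensor products and under limits of matrices of fixed size. Moreover, for unitary $U$ and repetition maps $J,J'$,
$$V\in\mathcal S\ \text{ and }\ VJ=J'U\quad\Longrightarrow\quad U\in\mathcal S. \tag{2}$$

Closure under matrix products is not evident, since only one transform is available. We prove a substitute: closure under $U\mapsto UDU^*D$ for sign matrices $D$. Together with scalar phases supplied by Gauss sums, this is enough to reach every orthogonal matrix.

### 3.2 Flat Packets

List the outputs in bit-reversed order, and take intervals $I,I'\subseteq[n]$ with $|I||I'|$ much larger than $n$. We sign a nearly constant vector on $I$ so that its transform is nearly flat on $I'$.

To do so, we cut both intervals into dyadic cells and assign one component to each pair of cells. The components of each input cell tile that cell. A simulated rotation makes the transformed components tile each output cell as well.

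### 3.3 Energy-Guided Allocation

A general tile is cut into nearly constant pieces, and the pieces receive disjoint output intervals. For range minimization, the procedure is as follows.

> **Algorithm 1: Rearranging one tile.**
> 1. Move the pivot to position $0$ and sort the remaining magnitudes.
> 2. Group nearly equal magnitudes into levels.
> 3. Give each level an output interval whose length is roughly proportional to its energy.
> 4. Sign every sufficiently large level as a packet.
> 5. Apply $H_n$ and quantize with a zero point.

### 3.4 Overhead

Our results describe what is achievable and are not a practical compression scheme. We do not estimate the constants, and we claim no gain at tile size 64. A decoder must also know $P$, whose description can take about $n+\log_2 n!$ bits.

## 4 Theoretical Analysis

### 4.1 Definitions

For unit vectors $x,y\in\mathbb R^n$ and $K>0$, let
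$$d(x,y)=\min_{P,Q}\|H_nPx-Qy\|_2,\qquad \Delta_K(x,y)=\max_{|S||S'|\le Kn}\big(\|x_S\|_2^2+\|y_{S'}\|_2^2-1\big).$$
Empty sets are allowed, so $\Delta_K\ge0$. In this notation, the uncertainty principle reads $\Delta_K(x,H_nx)\le\sqrt K$.

For a tile $\alpha\in\mathbb R^n$, let $\alpha^{(1)}$ and $\alpha^{(2)}$ be its two entries of largest magnitude. Put
$$\sigma^2=\|\alpha\|_2^2-|\alpha^{(1)}|^2,\qquad \operatorname{range}(w)=\max_jw_j-\min_jw_j.$$

### 4.2 Guarantees

All proofs are in Appendix A.

**Theorem 4.1 (Every rotation).** *Let $\varepsilon>0$ and $n\ge n_0(k,\varepsilon)$. For every real orthogonal $k\times k$ matrix $U$, there are $P,Q$ such that*
$$\big\|QH_nP(f\otimes\mathbf 1_{n/k})-(Uf)\otimes\mathbf 1_{n/k}\big\|_\infty\le\varepsilon\|f\|_\infty\qquad\text{for all }f\in\mathbb R^k.$$

**Theorem 4.2 (Converse of the uncertainty principle).** *For every $\varepsilon>0$ there is $K$ such that, for every $n$ and all unit vectors $x,y\in\mathbb R^n$,*
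$$\Delta_{\varepsilon^2}(x,y)-\varepsilon\ \le\ d(x,y)\ \le\ 2\sqrt{\Delta_K(x,y)}+\varepsilon.$$

**Corollary 4.3.** *If $\sqrt n\,\|x\|_\infty\|y\|_\infty\to0$ along a sequence of pairs of unit vectors, then $d(x,y)\to0$.*

**Theorem 4.4 (Optimal range).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $n\ge2$ and every $\alpha\in\mathbb R^n$,*
$$\|\alpha\|_2\le\sqrt n\,\min_P\|H_nP\alpha\|_\infty\le(1+\varepsilon)\|\alpha\|_2+C_\varepsilon|\alpha^{(1)}|, \tag{3}$$
$$\sigma\le\frac{\sqrt n}{2}\min_P\operatorname{range}(H_nP\alpha)\le(1+\varepsilon)\sigma+C_\varepsilon|\alpha^{(2)}|. \tag{4}$$
*The upper bound in (4) holds for a $P$ that puts the pivot first. For this $P$, rounding to the nearest level of any grid containing the minimum and maximum of $H_nP\alpha$ has total squared error at most*
$$\big((1+\varepsilon)\sigma+C_\varepsilon|\alpha^{(2)}|\big)^2-\sigma^2.$$

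**Remark.** We note three consequences. First, a tile with $s$ equal nonzero entries can be steered to within $o(1)$ of one with $t$ nonzero entries of equal magnitude, whenever $st/n\to\infty$. When $st/n\to0$, this is impossible. Second, $|\alpha^{(2)}|\le\sigma$, so the optimal range is $\Theta(\sigma/\sqrt n)$ for all tiles. The usual bound for random signs has an additional factor $\sqrt{\log n}$. Third, if $|\alpha^{(2)}|=o(\sigma)$, then even a one-bit quantizer has error $o(\sigma)$, however large the pivot is. The information about the tile then resides in $P$.

## 5 Evaluation

In place of experiments, we remove each ingredient and compute what is lost.

*First, signs are needed.* The tile $(3,1,\dots,1)$ triggers the outlier test of [1]. After any unsigned permutation, including the pivot swap, its transform has range at least $\sqrt n$. By (4), the optimum is $2+o(1)$.

*Second, permutations are needed.* Place $m=\log_2n$ ones at positions $1,2,4,\dots,n/2$. These columns of $H_n$ display every sign pattern, so every choice of signs gives range $2m/\sqrt n$. The optimum is $(2+o(1))\sqrt{m/n}$.

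*Third, the choice of Hadamard matrix matters.* Consider the normalized Paley matrix of order $q+1$, for a large prime $q\equiv3\pmod 4$. Weil's bound [15, Theorem 5.41] says that the quadratic character sum of a product of $j\ge1$ distinct monic linear factors is at most $(j-1)\sqrt q$ in absolute value. Hence each sign pattern on $m$ nonconstant columns occurs in at least $q2^{-m}-m\sqrt q-m$ rows. This is positive for $m=\lfloor\frac13\log_2q\rfloor$. A tile with $m$ ones and zeros elsewhere therefore has range at least $2(m-1)/\sqrt{q+1}$ after every signed permutation. So (4) fails for Paley matrices by an unbounded factor.

*Fourth, the margins are needed.* For $\alpha=(1,1,1,0,\dots,0)$, the entries of $\sqrt nH_nP\alpha$ are odd integers. The middle term of (4) is thus an integer and at least $2$, whereas $\sigma=\sqrt2$. So the term $C_\varepsilon|\alpha^{(2)}|$ cannot be dropped. Similarly, $x=(1,1,0,\dots,0)/\sqrt2$ and a flat $y$ satisfy $\Delta_K\le\sqrt K$ for every $K$. Yet $H_nPx$ always vanishes on half of the coordinates, so the uncertainty inequality without a margin is not sufficient.

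## 6 Conclusion

The pivot swap is the simplest case of a general phenomenon. Signed permutations let one Walsh–Hadamard transform simulate any rotation of fixed size, and reach any output that the uncertainty principle permits with a wide margin. Useful values of the constants, and the best range under a given budget for describing $P$, remain open.

## Appendix A: Missing Proofs

We prove four lemmas and then Theorem 4.1. A fifth lemma yields the other two theorems.

### A.1 Rounding

**Lemma A.1 (Rounding).** *Each of finitely many items has a probability distribution on finitely many options, one of which is its default. Each option carries a vector in $[-1,1]^M$. Suppose that the total weight of non-default options is at most $s\in(0,M]$. Then one can select one option per item so that the sum of the selected vectors is within $C\sqrt{s\log(3M/s)}$ of its expectation in sup norm.*

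*Proof.* By moving arbitrarily little weight to the defaults, we may assume that all weights are dyadic rationals.

Suppose that all weights are multiples of $2^{-\ell}$, with $\ell\ge1$. In each item, an even number of weights are odd multiples. Pair those options. Every pair contains a non-default option of weight at least $2^{-\ell}$, so there are $t\le2^\ell s$ pairs.

Within each pair, transfer weight $2^{-\ell}$ in the direction given by Spencer's theorem for the halved difference vectors. Reverse all transfers if necessary, so that the total non-default weight does not increase. All weights are now multiples of $2^{1-\ell}$. The expectation has moved by at most
$$C2^{-\ell}\sqrt{2^\ell s\log(3M/s)}.$$
For $t\le s$, this bound uses the monotonicity of $t\log(3M/t)$ on $(0,M]$. For $t>s$, it is immediate. Iterate down to $\ell=0$ and sum the errors. ∎

**Lemma A.2 (Repair).** *Fix $k$. Let $A$ be a complex $N\times k$ matrix and $J$ a repetition map, with $\|A\|\le1+\delta$ and $\sum_j|A_j-J_j|_1\le\delta N$. Then some repetition map $\tilde J$ satisfies*
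$$\|H_N(\tilde J-A)\|\le o(1)\,(1+\|H_NA\|)$$
*as $\delta\to0$, uniformly in $N$, $A$ and $J$.*

*Proof.* Put $A'=A/(1+k\delta)$. The array $(|A'_{jc}|_1)$ has row sums at most $1$ and column sums at most $N/k$. Let $\rho_j$ and $\kappa_c$ be the respective shortfalls. They have the same total $\Sigma$.

The options for row $j$ are $\pm\mathbf e_c$ and $\pm\mathrm i\mathbf e_c$, with default $J_j$. Weight them by the positive and negative parts of $\operatorname{Re}A'_{jc}$ and $\operatorname{Im}A'_{jc}$. If $\Sigma>0$, add $\rho_j\kappa_c/(2\Sigma)$ to each of $\pm\mathbf e_c$.

This gives probability distributions with means $A'_j$, and each column has $N/k$ nonzero entries in expectation. The non-default weight is at most
$$\sum_j|A'_j-J_j|_1\le(k+1)\delta N.$$

Apply Lemma A.1 with $M=2kN+k$. The coordinates record the real and imaginary parts of $\sqrt NH_N$ times the selected matrix, and the $k$ column counts. All errors are at most $\beta\sqrt N$, where $\beta=o(1)$.

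Changing at most $k\beta\sqrt N$ rows makes the column counts exact. Each change alters the transform by at most $2/\sqrt N$ in norm. The resulting repetition map satisfies $\|H_N(\tilde J-A')\|\le4k\beta$. Finally, $\|H_N(A-A')\|\le k\delta\|H_NA\|$. ∎

### A.2 Simulation

**Lemma A.3 (Phases).** *For all $\theta\in\mathbb R$ and $\varepsilon>0$, there are $N$ with $\log_2N$ odd and vectors $w,w'\in\{\pm1,\pm\mathrm i\}^N$, each with exactly $N/2$ real entries, such that $\|H_Nw-e^{\mathrm i\theta}w'\|\le\varepsilon$.*

*Proof.* We may tensor with the identity $H_2(1,\mathrm i)^T=e^{\mathrm i\pi/4}(1,-\mathrm i)^T$. It therefore suffices to obtain every phase with $N$ a power of four and no condition on real entries. Fix a small $\delta>0$.

*A polynomial.* Let $F_0$ send a point of the unit circle to the nearest fourth root of unity. Since $F_0(\mathrm iz)=\mathrm iF_0(z)$ almost everywhere, its Fourier coefficients vanish unless $a\equiv1\pmod4$. A Fejér mean of large degree $B$,
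$$F(z)=\sum_{|a|\le B,\ a\equiv1\ (4)}c_az^a,$$
satisfies $|F(z)|_1\le1$ by convexity, and $\sum|c_a|^2\ge1-\delta$.

*A prime.* By Dirichlet's theorem, choose a prime $p>2B$ with $p\equiv7\pmod8$ and $p\equiv1$ modulo every odd prime up to $B$. For those odd primes $\ell$, quadratic reciprocity gives $(\frac\ell p)=(-1)^{(\ell-1)/2}$. Also $(\frac{-1}p)=-1$. Hence every exponent of $F$ lies in the group $\mathcal R$ of nonzero squares modulo $p$.

The number $r=|\mathcal R|$ is odd, and $2\in\mathcal R$ gives $p\mid2^r-1$. Take a character $\chi$ of order $p$ on $\mathbb F_{2^r}^*$ and put
$$\gamma=\prod_{j\in\mathcal R}g(\chi^j),\qquad \omega=\gamma^2/2^{r^2}.$$
Then $|\omega|=1$. The number $\gamma\in\mathbb Q(\zeta_p)$ is fixed by $\zeta_p\mapsto\zeta_p^j$ for all $j\in\mathcal R$, so $\gamma\in\mathbb Q(\sqrt{-p})$.

If $\omega$ were a root of unity, it would be $\pm1$. Since $r^2$ is odd, $\mathbb Q(\sqrt{-p})$ would then contain $\sqrt2$ or $\sqrt{-2}$, which is false. So the powers of $\omega$ are dense in the circle.

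*An exact identity.* For an integer $s\ge1$, let $q=2^{2rs}$ and $N=q^r$. Lift $\chi$ through the norm to a character $\chi_s$ of $\mathbb F_q^*$. On $\mathbb F_q^{\mathcal R}$, define
$$\Phi_a(z)=\prod_{j\in\mathcal R}\chi_s^{aj}(z_j),$$
with value zero if some $z_j=0$.

In dual bases over $\mathbb F_2$, the kernel $N^{-1/2}(-1)^{\sum_j\operatorname{Tr}(z_jz'_j)}$ is the matrix $H_N$. For $a\in\mathcal R$ we have $a\mathcal R=\mathcal R$, so the Davenport–Hasse relation gives
$$H_N\Phi_a=N^{-1/2}\prod_{j\in\mathcal R}g(\chi_s^{aj})\cdot\Phi_{-a}=-\omega^s\,\Phi_{-a}.$$
Put $u=\sum c_a\Phi_a$, $u'=\sum c_a\Phi_{-a}$ and $\tau=-\omega^s$. Then $H_Nu=\tau u'$.

Every entry of $u$ and $u'$ is zero or a value of $F$, so $\|u\|,\|u'\|\le1$. By orthogonality of characters, both vectors have mean square $(1-1/q)^r\sum|c_a|^2$. Choose a large $s$ for which this is at least $1-2\delta$ and $|\tau-e^{\mathrm i\theta}|\le\delta$.

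*Rounding both sides.* If $|z|_1\le1$, then $|z|^2\le\max(|\operatorname{Re}z|,|\operatorname{Im}z|)$. So some fourth root of unity is within $2(1-|z|^2)$ of $z$ in $|\cdot|_1$. Both $u$ and $u'$ therefore meet the hypotheses of Lemma A.2, with $k=1$ and parameter $4\delta$.

Repair $u'$ to obtain $w'$ with $\|H_N(w'-u')\|=o(1)$. The vector $A=\tau H_Nw'$ then satisfies $\|A-u\|=o(1)$, so it too can be repaired. This gives $w$ with $\|H_Nw-\tau w'\|=o(1)$. Let $\delta\to0$. ∎

For $s\in\mathbb F_2^d$, let $T_s$ denote translation by $s$ on functions on $\mathbb F_2^d$. Write $T=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

**Lemma A.4 (Closure).**

*(a) For all real $\theta_s$, we have $\exp(\mathrm i\sum_s\theta_sT_s)\in\mathcal S$. In particular, $H_NDH_N\in\mathcal S$ for every sign matrix $D$.*

*(b) If $U\in\mathcal S$ and $D$ is a sign matrix, then $\Psi_D(U):=UDU^*D\in\mathcal S$.*

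*Proof.* (a) Take $w,w'$ from Lemma A.3, and form the two-column repetition maps
$$J=[\operatorname{Re}w,\ \mathrm i\operatorname{Im}w],\qquad J'=[\operatorname{Re}w',\ \mathrm i\operatorname{Im}w'].$$
Since $H_N$ is real, separating real and imaginary parts gives $\|H_NJ-J'e^{\mathrm i\theta T}\|\le\varepsilon$. Thus $e^{\mathrm i\theta T}\in\mathcal S$, and so
$$V=\bigotimes_{s\in\mathbb F_2^d}e^{\mathrm i\theta_sT}\in\mathcal S.$$

The matrix $V$ acts on functions of bits $(z_s)_{s\in\mathbb F_2^d}$. Define $(J_0f)(z)=f(\sum_sz_ss)$. This is a repetition map, because $z\mapsto\sum_sz_ss$ is linear and onto. Flipping $z_s$ translates the argument of $f$ by $s$. Hence $VJ_0=J_0\exp(\mathrm i\sum\theta_sT_s)$, and (2) applies.

For the last claim, write $D=e^{\mathrm i\Theta}$ with $\Theta$ real and diagonal. The $(a,b)$ entry of $H_N\Theta H_N$ depends only on $a+b$, so this matrix is a real combination of translations.

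(b) Let $H_NJ=J'U+E$ with $\|E\|\le\delta$. Put
$$W=UDU^*,\qquad A=H_NJU^*=J'+EU^*.$$
Each row of $J$ has one nonzero entry, so some sign matrix $\tilde D$ satisfies $\tilde DJ=JD$. By (a), $V=H_N\tilde DH_N$ lies in $\mathcal S$. We also have the exact identity
$$VA=H_NJDU^*=AW.$$

Choose $M$ and repetition maps $L,L'$ with $H_ML=L'V+E'$ and $\|E'\|\le\delta$. Then
$$LA=LJ'+O(\delta),\qquad H_MLA=L'AW+E'A=L'J'W+O(\delta).$$
The errors are measured in $\|\cdot\|$, with constants depending only on the size of $U$. Lemma A.2 replaces $LA$ by a repetition map, changing its transform by $o(1)$. Thus $W\in\mathcal S$, and $WD\in\mathcal S$ by (2). ∎

**Proof of Theorem 4.1.** We first show that every real orthogonal $U$ of order $k$ lies in $\mathcal S$.

*Reduction to a symmetric matrix.* Let $J_\pm=\mathrm{Id}\otimes(1,\pm1)^T$ and
$$W=\tfrac12\big(J_-UJ_+^T+J_+U^TJ_-^T\big).$$
Then $W$ is symmetric, $WJ_+=J_-U$, and $WJ_-=J_+U^T$. In particular, $W^2=\mathrm{Id}$. By (2), it suffices to prove $W\in\mathcal S$. Index $W$ by $\mathbb F_2^d$.

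*An infinitesimal version.* Call a real symmetric matrix $\Lambda$ *tangent* if there are $U_\eta\in\mathcal S$ with
$$U_\eta=\mathrm{Id}+\mathrm i\eta\Lambda+O(\eta^2)\qquad(\eta\to0).$$
If $\Lambda$ is tangent, the family $\Psi_D(U_{\eta/2})$ shows that $(\Lambda-D\Lambda D)/2$ is tangent. This operation keeps the entries joining points on which $D$ has opposite signs, and deletes the others.

On the group $\mathbb F_2\times\mathbb F_2^d\times\mathbb F_2^d$, the matrix $\sum_{a,b}W_{ab}T_{(1,a,b)}$ is tangent by Lemma A.4(a). Call the first coordinate of a point its *side*. Write each point uniquely as $(0,a+t,t)$ or $(1,t,b+t)$, and call $t$ its *label*. Nonzero entries join opposite sides, and the entry joining $(0,a+t,t)$ to $(1,t,b+t)$ is $W_{ab}$.

Apply the deletion operation with $D=(-1)^{\text{side}+t_\ell}$ for $\ell=1,\dots,d$. Exactly the entries joining equal labels survive. In the coordinates (label, side, remaining index), we conclude that
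$$\Lambda=\mathrm{Id}\otimes T\otimes W$$
is tangent.

*Doubling.* Take a family $U_\eta$ for this $\Lambda$, and let $D=(-1)^{\text{side}}$. Since $D\Lambda D=-\Lambda$,
$$V_\eta:=\Psi_D(U_{\eta/2})=\mathrm{Id}+\mathrm i\eta\Lambda+O(\eta^2).$$
The identity $DV^*D=V$ holds for $V_\eta$ and for all its powers, and it implies $\Psi_D(V)=V^2$. Hence $V_\eta^{2^j}\in\mathcal S$ for every $j$.

Take $\eta=\pi2^{-j-1}$ and let $j\to\infty$. We obtain $e^{\mathrm i\pi\Lambda/2}=\mathrm i\Lambda\in\mathcal S$. For $J=\mathbf 1\otimes\mathbf 1\otimes\mathrm{Id}$, we have $\mathrm i\Lambda J=(\mathrm iJ)W$. So $W\in\mathcal S$ by (2).

*All large lengths.* We now have (1) for $U$ at some length. Tensoring with Lemma A.3 at $\theta=0$ changes the parity of $\log_2N$, at an arbitrarily small cost. Tensoring with $H_4(1,1,1,-1)^T=(1,1,1,-1)^T$ multiplies $N$ by four, at no cost. Thus (1) holds at every sufficiently large length $n$. The threshold is uniform in $U$ by compactness.

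*Real signs.* Multiply $H_nJ-J'U$ by $1+\mathrm i$ and take real parts. This does not increase the norm, and it replaces $J,J'$ by repetition maps with real entries. Every such map has the form $f\mapsto P(f\otimes\mathbf 1_{n/k})$, which proves the theorem. ∎

### A.3 Packets

From now on, the rows of each Hadamard matrix are listed in bit-reversed order. This affects none of the theorems. Write $H=H_n$.

**Lemma A.5 (Packets).** *For every $\delta\in(0,1)$ there are $K_1\ge1$ and $\lambda\in[\frac1{1+\delta},1)$ with the following property. Let $I,I'\subseteq[n]$ be intervals with $|I||I'|\ge K_1n$. Let $z$ be supported on $I$, and nonincreasing there with values in $[\lambda h,h]$. Then $Dz=v+w$ for some sign matrix $D$ and vectors $v,w$ supported on $I$, where*
$$|Hv|\le(1+\delta)h\sqrt{|I|/|I'|}\;\mathbf 1_{I'},\qquad \|w\|_\infty\le h,\qquad \|w\|_1\le K_1hn/|I'|.$$

*Proof.* Take $h=1$. We choose a large integer $R\ge4$, then $\lambda$ close to one, and then a large $K_1\ge6R$.

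*Cells.* Let $L$ and $L'$ be the powers of two with
$$R\le|I|/L<2R,\qquad R\le|I'|/L'<2R.$$
Put $n_1=n/L$, $n_3=n/L'$ and $N=LL'/n\ge K_1/(4R^2)$.

Starting from the most significant bits, write an input index as $(a,b,c)\in[n_1]\times[N]\times[n_3]$. Write an output index as $(c',b',a')\in[n_3]\times[N]\times[n_1]$. The corresponding entry of $H$ is
$$(H_{n_1})_{a'a}\,(H_N)_{b'b}\,(H_{n_3})_{c'c}.$$

Fixing $a$ gives an input cell of length $L$, and fixing $c'$ gives an output cell of length $L'$. Let $S$ and $S'$ index the cells contained in $I$ and $I'$. Their sizes $r,r'$ lie in $[R/2,2R]$, and
$$rL\le|I|,\qquad r'L'\ge(1-2/R)|I'|. \tag{5}$$
At most two further input cells meet $I$.

*Components.* For large $N$, we claim there are maps $\phi:[N]\to S'$ and $\phi':[N]\to S$, and vectors $X_{ac'},Y_{ac'}\in\mathbb R^N$ for $(a,c')\in S\times S'$, such that $|\phi^{-1}(c')|\le2N/r'$ and
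$$|X_{ac'}|=\mathbf 1_{\{\phi=c'\}},\qquad |Y_{ac'}|=\mathbf 1_{\{\phi'=a\}},\qquad \big\|H_NX_{ac'}-\sqrt{r/r'}\,Y_{ac'}\big\|_\infty\le R^{-2}. \tag{6}$$

To see this, take a large power of two $k_1$. Partition $[k_1]$ into nearly equal classes in two ways, $(A_{c'})_{c'\in S'}$ and $(A'_a)_{a\in S}$. Take two orthogonal families of sign vectors, $(s_a)_{a\in S}$ and $(s'_{c'})_{c'\in S'}$, of a common power-of-two length at least $2R$.

Each of the families $\mathbf 1_{A_{c'}}\otimes s_a$ and $\mathbf 1_{A'_a}\otimes s'_{c'}$ is orthogonal. So a single orthogonal matrix maps
$$\mathbf 1_{A_{c'}}\otimes s_a\ \longmapsto\ \sqrt{|A_{c'}|/|A'_a|}\ \mathbf 1_{A'_a}\otimes s'_{c'}$$
for all $(a,c')$. The scalar tends to $\sqrt{r/r'}$ as $k_1\to\infty$. Apply Theorem 4.1 to this matrix, and let $X_{ac'}$ and $Y_{ac'}$ be the repeated, signed and permuted copies of the two families. This proves (6), with a threshold for $N$ that depends only on $R$.

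*Signs.* Fixing $(a,b)$ gives a *block* of length $n_3$. Let $m_{ab}$ be the minimum of $z$ on that block. It is zero unless the block lies in $I$. For signs $\epsilon_{ab}$ to be chosen, define
$$D_{(a,b,c)}=\epsilon_{ab}\sqrt{n_3}\,(H_{n_3})_{\phi(b),c},\qquad v_{(a,b,c)}=m_{ab}D_{(a,b,c)},\qquad w=Dz-v.$$
Clearly $\|w\|_\infty\le1$. By monotonicity, the oscillations of $z$ over the blocks inside $I$ sum to at most one. At most two other blocks meet $I$. Hence $\|w\|_1\le3n_3\le6Rn/|I'|$.

Put $Z_{ac'}(b)=\epsilon_{ab}m_{ab}\mathbf 1_{\{\phi(b)=c'\}}$. Orthogonality of the rows of $H_{n_3}$ gives
$$|(Hv)_{(c',b',a')}|\le\sqrt{L/L'}\,\sum_a|(H_NZ_{ac'})(b')|. \tag{7}$$
This vanishes unless $c'\in S'$, so $Hv$ is supported on $I'$. Different pairs $(a,c')$ involve disjoint sets of signs, which we choose separately.

For $a\in S$ and $\phi(b)=c'$, the number $\lambda X_{ac'}(b)$ is the mean of a distribution on $\pm m_{ab}$ whose smaller weight is at most $1-\lambda$. Lemma A.1, applied to the corresponding multiples of the columns of $\sqrt NH_N$, gives signs with
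$$\|H_N(Z_{ac'}-\lambda X_{ac'})\|_\infty\le C\sqrt{(1-\lambda)\log\tfrac3{1-\lambda}}\le R^{-2}.$$
For either remaining input cell, $Z_{ac'}$ has at most $4N/R$ nonzero entries. Spencer's theorem gives signs with $\|H_NZ_{ac'}\|_\infty\le C\sqrt{(\log R)/R}$.

Finally, $\sum_{a\in S}|Y_{ac'}|=1$ pointwise. By (6) and (7),
$$\|Hv\|_\infty\le\sqrt{L/L'}\,\Big(\sqrt{r/r'}+4/R+C\sqrt{(\log R)/R}\Big).$$
By (5) and $L/L'\le2|I|/|I'|$, this is at most $(1+\delta)\sqrt{|I|/|I'|}$ for large $R$. ∎

### A.4 Reachable Outputs

**Proof of Theorem 4.2.**

*Lower bound.* Let $|S||S'|\le\varepsilon^2n$, and let $\Pi_S,\Pi_{S'}$ be the coordinate projections. Any two orthogonal projections satisfy $\|\Pi+\Pi'\|_{\rm op}\le1+\|\Pi\Pi'\|_{\rm op}$. Apply this to $\Pi_S$ and $H^T\Pi_{S'}H$, and bound the last norm by the Frobenius norm $\sqrt{|S||S'|/n}$. For every unit vector $x$, we get
$$\|x_S\|_2^2+\|(Hx)_{S'}\|_2^2\le1+\varepsilon.$$
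For unit vectors $y$ and $z$, we also have
$$\|y_{S'}\|_2^2-\|z_{S'}\|_2^2=\tfrac12\big\langle(2\Pi_{S'}-\mathrm{Id})(y-z),\,y+z\big\rangle\le\|y-z\|_2.$$
Thus $\Delta_{\varepsilon^2}(x,y)\le\varepsilon+\|Hx-y\|_2$. The left side is invariant under signed permutations of $x$ and $y$, which gives the bound.

*Upper bound.* Fix $\delta\in(0,\frac12]$ with $9\sqrt\delta\le\varepsilon$, and take $K_1$ from Lemma A.5. Put $\rho=1+\delta$ and $K_2=4K_1/\delta^2$. Choose $K\ge1$ with
$$\frac{8\sqrt{K_2/K}}{\delta(1-\rho^{-1/2})}\le\delta. \tag{8}$$
Write $\Delta=\Delta_K(x,y)$. We may assume $\Delta+4\delta<1$, since otherwise $d\le2$ suffices. We may also assume that $x$ and $y$ are nonnegative and nonincreasing. Regard them as step functions on $[0,n)$, extended by zero to the right.

*Matching large entries with small ones.* For $\omega\in(\Delta+\delta,1)$, define $\xi(\omega)$ and $\zeta(\omega)$ by
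$$\int_0^\xi x^2=\omega,\qquad \int_0^\zeta y^2=1+\Delta+\delta-\omega.$$
The definition of $\Delta$ forces $\lceil\xi\rceil\lceil\zeta\rceil>Kn$. Both ceilings are at most $n$, so $\xi,\zeta>1$, and therefore $\xi\zeta>Kn/4$.

For $t,u\in\mathbb Z$, put
$$B_t=[\rho^t,\rho^{t+1}),\qquad a_t=x(\rho^{t+1}),\qquad b_u=y(\rho^{u+1}),\qquad p_t=a_t^2|B_t|,\qquad q_u=b_u^2|B_u|.$$
Since $a_t\le x$ on $B_t$, we have $\sum p_t\le1$. Likewise, $\sum q_u\le1$.

Let $E_{tu}$ be $\rho^{-1}$ times the measure of $\{\omega:\xi\in B_{t+1},\ \zeta\in B_{u+1}\}$. Since $x\le a_t$ on $B_{t+1}$, and similarly for $y$,
$$\sum_uE_{tu}\le p_t,\qquad \sum_tE_{tu}\le q_u,\qquad \sum_{t,u}E_{tu}\ge1-\Delta-2\delta.$$
If $E_{tu}>0$, then $a_t,b_u>0$, both $B_t$ and $B_u$ lie in $[0,n)$, and $\rho^{t+u}>Kn/64$.

For each such pair, reserve an input interval of length $\ell=E_{tu}/a_t^2$ inside $B_t$, and an output interval of length $\ell'=E_{tu}/b_u^2$ inside $B_u$. The bounds on the sums let us keep these intervals disjoint on each side.

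*Discarding short pairs.* Discard a pair if $\ell\ell'<K_2n$. For such a pair,
$$E_{tu}\le\sqrt{p_tq_u}\ \frac{\sqrt{K_2n}}{\delta\rho^{(t+u)/2}}.$$
On each diagonal $t+u=s$, Cauchy–Schwarz gives $\sum\sqrt{p_tq_u}\le1$. Sum over all $s$ with $\rho^s>Kn/64$. By (8), the discarded total is at most $\delta$.

*Building packets.* A retained pair has $\ell,\ell'\ge K_2\ge2/\delta$. Let $I$ and $I'$ index the unit cells $[j,j+1)$ contained in its two intervals. Then
$$|I|\ge(1-\delta)\ell,\qquad |I'|\ge(1-\delta)\ell',\qquad |I||I'|\ge K_1n/\delta^2.$$
Define heights by $h^2|I|=h'^2|I'|=(1-\delta)E_{tu}$, so that $h\le a_t$ and $h'\le b_u$.

Sum over the retained pairs to form $\tilde x=\sum h\mathbf 1_I$ and $\tilde y=\sum h'\mathbf 1_{I'}$. These satisfy $0\le\tilde x\le x$ and $0\le\tilde y\le y$, and
$$\|\tilde x\|_2^2=\|\tilde y\|_2^2\ge1-\Delta-4\delta.$$
Consequently, $\|x-\tilde x\|_2$ and $\|y-\tilde y\|_2$ are at most $\sqrt{\Delta+4\delta}$.

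Apply Lemma A.5 to each pair. By disjointness, we obtain $D\tilde x=v+w$ with
$$|Hv|\le(1+\delta)\tilde y,\qquad \|w\|_2^2\le\sum K_1h^2n/|I'|\le\delta^2.$$
The pointwise inequality and $\|v\|_2\ge\|\tilde y\|_2-\delta$ give
$$\big\|(1+\delta)\tilde y-|Hv|\big\|_2^2\le(1+\delta)^2\|\tilde y\|_2^2-\|v\|_2^2\le5\delta.$$
By the triangle inequality,
$$\big\||HDx|-y\big\|_2\le2\sqrt{\Delta+4\delta}+2\delta+\sqrt{5\delta}\le2\sqrt\Delta+\varepsilon.$$
Choose $Q$ to match the signs of $HDx$. ∎

**Proof of Corollary 4.3.** For $s,s'\in[0,1]$, we have $s+s'-1\le ss'$. Hence $\Delta_K(x,y)\le Kn\|x\|_\infty^2\|y\|_\infty^2$, which tends to zero for every fixed $K$. ∎

### A.5 Optimal Range

**Proof of Theorem 4.4.**

*Lower bounds.* In (3), the lower bound follows from Parseval's identity. For (4), the mean entry of $HP\alpha$ is $(P\alpha)_0/\sqrt n$. So for every real $c$,
$$\sum_j\big((HP\alpha)_j-c\big)^2\ge\|\alpha\|_2^2-(P\alpha)_0^2\ge\sigma^2. \tag{9}$$
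Take $c$ to be the midpoint of the range.

*Upper bounds.* Choose $\delta\in(0,1)$ with $(1+\delta)^3\le1+\varepsilon$, and take $K_1,\lambda$ from Lemma A.5. Let $z$ be a nonnegative unit vector that is nonincreasing on an interval and zero elsewhere. For $t\ge0$, put
$$h_t=\lambda^t\|z\|_\infty,\qquad I_t=\{j:\lambda h_t<z_j\le h_t\},\qquad p_t=\|z_{I_t}\|_2^2,$$
$$\mu_t=\frac{p_t+\delta(1-\sqrt\lambda)\lambda^{t/2}}{1+\delta}.$$
The sets $I_t$ are intervals, $\sum\mu_t=1$, and
$$\sum_t\frac{h_t}{\mu_t}\le\frac{2\|z\|_\infty}{\delta(1-\sqrt\lambda)^2}. \tag{10}$$

Let $K_3=2K_1/\delta$, and call level $t$ *large* if $\mu_t|I_t|\ge K_3$. A large level has $\mu_tn\ge2/\delta$. We can therefore give the large levels disjoint output intervals $I'_t$ of lengths $\lfloor\mu_tn\rfloor\ge\mu_tn/(1+\delta)$.

Then $|I_t||I'_t|\ge K_1n$. Lemma A.5 signs the level and splits it as $v_t+w_t$. Using $\lambda^2h_t^2|I_t|\le p_t\le(1+\delta)\mu_t$, we obtain
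$$|Hv_t|\le\frac{(1+\delta)^3}{\sqrt n}\mathbf 1_{I'_t},\qquad \|w_t\|_1\le K_3h_t/\mu_t.$$
For any other level, take $v_t=0$ and $w_t=z_{I_t}$. The same bound on $\|w_t\|_1$ holds.

The intervals $I'_t$ are disjoint, and $\sqrt n\|Hw_t\|_\infty\le\|w_t\|_1$. By (10), the combined signs satisfy
$$\sqrt n\,\|HDz\|_\infty\le(1+\varepsilon)\|z\|_2+C_\varepsilon\|z\|_\infty.$$
By homogeneity, the assumption $\|z\|_2=1$ can be dropped.

Taking $z$ to be the sorted magnitudes of $\alpha$ proves (3). For (4), put the pivot at position $0$, and let $z$ consist of the remaining sorted magnitudes on positions $1,\dots,n-1$. The pivot adds a constant to the transform, so the range is at most $2\|HDz\|_\infty$.

*Quantization error.* Let the transformed tile $y$ have minimum $c-R$ and maximum $c+R$. The squared error at entry $j$ is at most
$$(R-|y_j-c|)^2\le R^2-(y_j-c)^2.$$
By (9), the total is at most $nR^2-\sigma^2$. The upper bound in (4) completes the proof. ∎
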